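\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}

\title{A Short Proof of Finite Mutual Information\\ for Dropout Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An information plane can describe the training of a neural network only if the mutual information (MI) between input and representation is finite.
Adilova, Geiger, and Fischer proved that continuous dropout guarantees this under a logarithmic moment condition on the activations.
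Their argument conditions on the set of active neurons and then combines several entropy and determinant inequalities.
We prove the same theorem by a one-dimensional computation: each neuron is compared with one fixed distribution, a Laplace law with an atom at zero.
The only fact needed from information theory is that relative entropy is non-negative.
We also give an elementary verification of the moment condition that covers ReLU and analytic activations together, and we determine exactly when the MI is finite.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Information plane analysis follows two quantities during training: the mutual information (MI) of a hidden representation with the input, and its MI with the target \citep{shwartz2017}.
For deterministic networks with continuous inputs the first quantity is typically infinite \citep{amjad2020}, so the analysis needs a source of noise.
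\citet{goldfeld2019} used additive noise for this purpose.
\citet[Th.~3.3]{adilova2023} showed that the multiplicative noise of Gaussian dropout \citep{srivastava2014} and of information dropout \citep{achille2018} also suffices.

Multiplicative noise has a difficulty of its own.
A neuron whose output is zero receives no noise, so the representation is in general spread over coordinate subspaces of different dimensions and has no Lebesgue density.
The original proof treats these subspaces one at a time.
To our knowledge it is the only proof in the literature; the extension to analytic activations by \citet{adilova2026} proceeds by checking the hypothesis of the same theorem.

We consider two questions: i) Can finiteness be proved without this decomposition? ii) When does the theorem's hypothesis on the activations hold, and is it necessary?
Our main contribution answers the first.
We prove the full theorem, including input-dependent noise and vanishing activations, by computing one scalar relative entropy (Theorem~\ref{thm:main}).
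The whole proof is Appendix~\ref{app:main} and uses no other result of this paper or of the papers above.
Its technique, comparison with a reference distribution, is classical; what we add is a choice of reference that makes the decomposition unnecessary.
Two supplementary results, Proposition~\ref{prop:log} and Theorem~\ref{thm:exact}, address the second question.

\section{Mutual Information Bounds for Neural Networks}
\label{sec:related}

Throughout, the random variable (RV) $X\in\R^n$ is the input, $f=(f_1,\dots,f_N)$ is the measurable map from the input to the layer of interest, and
\[
 Z=f(X)\circ D(X)
\]
is the element-wise product of the activations with the dropout noise.
Shannon entropy, differential entropy, and relative entropy are denoted by $H$, $h$, and $\KL$, and logarithms are natural.
The MI is $I(X;Z)=\KL(P_{X,Z}\Vert P_X\otimes P_Z)$.
As usual, conditional densities are chosen jointly measurable.
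We abbreviate
\[
 \ell_i(x)=\begin{cases}\log|f_i(x)|,& f_i(x)\ne0,\\ 0,& f_i(x)=0.\end{cases}
\]
The condition of \citet{adilova2023} that $\E[\log|f_i(X)|\mid |f_i(X)|>0]$ be finite says that $\E[\ell_i(X)]$ is finite, since the two differ by the factor $\mathbb{P}(f_i(X)\ne0)$.

The proof of \citet[App.~A.4]{adilova2023} has the following steps.
(a) The zero pattern of $Z$ is split off by the chain rule and its entropy is bounded.
(b) The problem is conditioned on each of the $2^N$ patterns and restricted to the non-zero coordinates.
(c) Each conditional MI is written as $h(Z)-h(Z|X)$.
(d) The first term is bounded by the multivariate Gaussian maximum-entropy theorem.
(e) The resulting determinant is bounded by Hadamard's inequality.
(f) The moments of $Z_i$ are estimated.
(g) The second term is computed from conditional independence and a change of variables.

Another way to bound MI is to replace the unknown distribution of $Z$ by a fixed reference distribution.
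This rests on an identity of \citet{topsoe1967}.
It underlies the duality bounds of \citet{lapidoth2003} for fading channels, where the noise is also multiplicative, and the variational information bottleneck of \citet{alemi2017}.
Closest to our argument is the computation of \citet[Prop.~2]{achille2018}, reviewed in \citet[App.~A.1]{adilova2023}.
They already use a factorized reference with an atom at zero for ReLU networks.
Its continuous part, however, is the log-uniform density $c/z$, which has infinite mass and therefore gives no upper bound on the MI.
We keep their atom and replace the continuous part by a Laplace density.

\section{Finite Mutual Information in Dropout Networks}
\label{sec:theory}

We first state the finiteness theorem and then examine its condition on the activations.
The assumption on the noise is that of \citet{adilova2023}:
\begin{itemize}
\item[(N)] The components $D_1(X),\dots,D_N(X)$ are conditionally independent given $X$, and there are constants $C,M<\infty$ such that $|h(D_i(x))|\le C$ and $\E[D_i(x)^2]\le M$ for all $i$ and $P_X$-almost all $x$.
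\end{itemize}
In particular, $D_i(x)$ has a Lebesgue density.
Of the two bounds on its entropy, only the lower one will be used.

\subsection{The Finiteness Theorem}

The following is Theorem~3.3 of \citet{adilova2023}, together with an explicit bound.

\begin{theorem}\label{thm:main}
Suppose that the noise satisfies \textup{(N)} and that $\E[\ell_i(X)]$ is finite for every $i$.
If $X$ is bounded and $f$ is a deterministic neural network with Lipschitz activation functions, then $I(X;Z)<\infty$.
More generally, for any measurable $f$ with $\max_i|f_i(X)|\le F<\infty$ almost surely,
\begin{equation}\label{eq:bound}
 I(X;Z)\le N\big(\log3+F\sqrt M+C\big)-\sum_{i=1}^N\E[\ell_i(X)].
\end{equation}
\end{theorem}

The proof (Appendix~\ref{app:main}) compares every neuron with the distribution
\[
 Q(\diff z)=\tfrac13\,\delta_0(\diff z)+\tfrac13\,e^{-|z|}\,\diff z .
\]
Given the input $x$, the relative entropy from $Q$ is $\log 3$ for an inactive neuron and at most a constant minus $\log|f_i(x)|$ for an active one.
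Summing over neurons and averaging over inputs gives \eqref{eq:bound}.
Of the steps listed in Section~\ref{sec:related}, only the elementary ones, (f) and (g), have counterparts.
Steps (a)--(e) are replaced by the single inequality $\KL(P_Z\Vert Q^{\otimes N})\ge0$.
In particular, the hypotheses need not be transferred to conditional input distributions, and no differential entropy of $Z$ has to exist.

For Gaussian dropout, $D_i\sim\mathcal N(1,\sigma^2)$, one may take $M=1+\sigma^2$ and $C=\frac12|\log(2\pi e\sigma^2)|$.
For information dropout, $D_i(x)\sim\log\mathcal N(0,\alpha^2(x))$ has second moment $e^{2\alpha^2(x)}$ and entropy $\frac12\log(2\pi e\alpha^2(x))$, so (N) holds when $\alpha^2$ is bounded away from zero and infinity.

\subsection{The Condition on the Activations}

For inputs with bounded density and bounded support, finiteness of $\E[\ell_i(X)]$ is known in two cases.
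\citet[Prop.~3.5]{adilova2023} treat ReLU networks by computing the density of the activations.
\citet[Th.~1]{adilova2026} treat analytic activations using the structure theorem and the inequality of \L ojasiewicz.
Both cases follow from one elementary argument (Appendix~\ref{app:log}).

\begin{proposition}\label{prop:log}
Let $X$ have a bounded density with bounded support, and let $f$ be a finite neural network.
Suppose that for each activation function $\varphi$ there are real analytic functions $\varphi_1,\dots,\varphi_r$ on $\R$ with $\varphi(t)\in\{\varphi_1(t),\dots,\varphi_r(t)\}$ for all $t$.
Then $f(X)$ is bounded and every $\E[\ell_i(X)]$ is finite.
Hence $I(X;Z)<\infty$ under \textup{(N)}.
\end{proposition}

This covers any combination of ReLU, leaky ReLU, ELU, GELU, softplus, sigmoid, and $\tanh$.

For general inputs, the moment condition is sufficient but not necessary.
Let $K=(K_1,\dots,K_N)$ with $K_i=\lceil\ell_i(X)\rceil$, which may be read as the floating-point exponents of the activations in base $e$.
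Up to a constant per neuron, the MI is the entropy of these exponents (proof in Appendix~\ref{app:exact}).

\begin{theorem}\label{thm:exact}
Let the noise satisfy \textup{(N)} and put $c=5+2C+4\sqrt M$.
For every input distribution and every measurable $f$,
\[
 H(K)-cN\le I(X;Z)\le H(K)+cN .
\]
In particular, $I(X;Z)$ is finite if and only if $H(K)$ is finite.
\end{theorem}

This is a multiplicative counterpart of the fact that MI under additive Gaussian noise is finite exactly when the integer part of the input has finite entropy \citep{wu2012}.

\begin{example}
Let $X=e^{-X'}$ with $X'\ge0$, let $f(X)=X$ be a single ReLU neuron, and assume \textup{(N)}.
In \citet[Ex.~3.4]{adilova2023}, $X'$ has density $2^{-j}$ on $[2^j,2^j+1)$ for $j\ge1$, and the moment condition fails.
Here $K=-2^j$ with probability $2^{-j}$, so $H(K)=2\log2$ and the MI is nevertheless finite.
If instead $X'$ has density proportional to $1/(j\log^2j)$ on $[j,j+1)$ for $j\ge2$, then $H(K)=\infty$ and the MI is infinite.
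So the moment condition cannot simply be deleted from Theorem~\ref{thm:main}.
\end{example}

\section{Discussion}
\label{sec:discussion}

Finiteness of MI under continuous dropout follows from a scalar change of variables and the non-negativity of relative entropy.
An atom in the reference distribution accounts for all patterns of inactive neurons at once.
The network enters only through the boundedness and the logarithmic moments of its activations.

The constants in our bounds are not optimized, and the bounds are not meant to replace an estimator.
Theorem~\ref{thm:exact} does show that, for fixed $C$ and $M$, a decrease of $I(X;Z)$ by more than $2cN$ forces a decrease in the entropy of the activations' orders of magnitude.
Whether this accounts for the compression observed by \citet{adilova2023} is an empirical question that we leave open.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
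\label{app:main}

\begin{proof}
A network with Lipschitz activations is bounded on bounded sets, so it suffices to prove \eqref{eq:bound}.
Let $\mu$ be Lebesgue measure on $\R$ plus a unit mass at $0$.
Then $q(z)=e^{-|z|}/3$ is the $\mu$-density of a probability measure $Q$.

Fix $x$ and let $g_i$ be the Lebesgue density of $D_i(x)$.
Given $X=x$, the $\mu$-density $p_i(z|x)$ of $Z_i$ is $\ind\{z=0\}$ if $f_i(x)=0$, and $\ind\{z\ne0\}\,g_i(z/f_i(x))/|f_i(x)|$ otherwise.
Hence
\[
 \KL(P_{Z_i|x}\Vert Q)=
 \begin{cases}
  \log3, & f_i(x)=0,\\
  \log3+|f_i(x)|\,\E|D_i(x)|-h(D_i(x))-\log|f_i(x)|, & f_i(x)\ne0.
 \end{cases}
\]
For almost all $x$, both values are at most $\log3+F\sqrt M+C-\ell_i(x)$.

By conditional independence, $Z$ has the conditional $\mu^{\otimes N}$-density $p(z|x)=\prod_ip_i(z_i|x)$.
With $p(z)=\E[p(z|X)]$ its marginal density, almost surely
\[
 \log\frac{p(Z|X)}{p(Z)}+\log\frac{p(Z)}{\prod_iq(Z_i)}=\sum_{i=1}^N\log\frac{p_i(Z_i|X)}{q(Z_i)} .
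\]
The expectation of each term is a relative entropy and so lies in $[0,\infty]$.
Taking expectations and dropping the second term gives $I(X;Z)\le\sum_i\E[\KL(P_{Z_i|X}\Vert Q)]$, and \eqref{eq:bound} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:log}}
\label{app:log}

\begin{proof}
Replace the activation of every neuron by one of its analytic functions $\varphi_j$, in all possible ways.
For fixed $i$, this gives finitely many real analytic functions $u_1,\dots,u_m$ on $\R^n$ with $f_i(x)\in\{u_1(x),\dots,u_m(x)\}$ for every $x$.
Thus $f_i$ is bounded on bounded sets, and
\[
 |\ell_i(x)|\le\sum_{j:\,u_j\not\equiv0}\big|\log|u_j(x)|\big| .
\]
The density of $X$ is bounded and has bounded support, so it suffices to show that $\log|u|$ is locally integrable for every real analytic $u\not\equiv0$.
For ReLU networks $u$ is affine, and this is just the local integrability of $\log|t|$ on $\R$.

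For general $u$ we use a classical sublevel set argument \citep[see, e.g.,][]{carbery1999}.
Fix $x_0$.
The Taylor series of $u$ at $x_0$ is not zero, so $\partial_v^ku(x_0)\ne0$ for some $k\ge0$ and some unit vector $v$.
If $k=0$, then $\log|u|$ is bounded near $x_0$.
Otherwise, choose a closed cube centered at $x_0$, with an edge parallel to $v$, on which $|\partial_v^ku|\ge a>0$.
Restrict $u$ to a segment in the cube parallel to $v$, parameterized by arc length.
If $\{|u|\le\varepsilon\}$ has length greater than $k\delta$ there, it contains points $t_0,\dots,t_k$ at mutual distances at least $\delta$.
Their divided difference equals $u^{(k)}(\xi)/k!$ for some $\xi$ in the segment, so
\[
 \frac a{k!}\le\Bigg|\sum_{j=0}^k\frac{u(t_j)}{\prod_{l\ne j}(t_j-t_l)}\Bigg|\le\frac{(k+1)\,\varepsilon}{\delta^k}.
\]
The length is therefore at most $k\,((k+1)!\,\varepsilon/a)^{1/k}$.
By Fubini's theorem, $\{|u|\le\varepsilon\}$ has volume $O(\varepsilon^{1/k})$ in the cube.
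On the cube, the negative part of $\log|u|$ thus has integral $\int_0^\infty\mathrm{vol}\{|u|<e^{-s}\}\,\diff s<\infty$, and the positive part is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

\begin{proof}
For the upper bound, condition on a value $K=k$ of positive probability.
This preserves (N), because $K$ is a function of $X$.
Dividing each $Z_i$ by $e^{k_i}$ does not change the conditional MI, and $e^{-k_i}|f_i(X)|$ lies in $\{0\}\cup(1/e,1]$.
So \eqref{eq:bound} applies with $F=1$ and with every $\ell_i\ge-1$, and the chain rule gives
\[
 I(X;Z)\le H(K)+I(X;Z|K)\le H(K)+N(\log3+\sqrt M+C+1)\le H(K)+cN .
\]

For the lower bound, we first bound the logarithmic moment of the noise.
The relative entropy of $D_i(x)$ from the probability density $e^{-|t|}/\sqrt{4\pi|t|}$ is non-negative, that is,
\[
 -h(D_i(x))+\E|D_i(x)|+\tfrac12\log(4\pi)+\tfrac12\,\E\log|D_i(x)|\ge0 .
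\]
Since $|\log t|\le2t-\log t$ for $t>0$, it follows that $\E\big|\log|D_i(X)|\big|\le2C+4\sqrt M+\log(4\pi)$.

Now put $\Delta_i=K_i-\lceil\log|Z_i|\rceil$ if $Z_i\ne0$, and $\Delta_i=0$ otherwise.
Almost surely, $Z_i=0$ implies $f_i(X)=0$ and hence $K_i=0$.
So $K$ is a function of $(Z,\Delta)$, and $|\Delta_i|\le1+\big|\log|D_i(X)|\big|$.
Comparing $\Delta_i$ with the distribution $2^{-|j|}/3$ on the integers yields
\[
 H(\Delta_i)\le\log3+\E|\Delta_i|\le1+\log(12\pi)+2C+4\sqrt M\le c .
\]
The chain rule and the data processing inequality, both valid with values in $[0,\infty]$, now give
\[
 H(K)=I(K;Z,\Delta)\le I(K;Z)+H(\Delta)\le I(X;Z)+cN .\qedhere
\]
\end{proof}

\end{document}
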